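\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SPN}{\mathcal{S}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\scope}{\mathit{sc}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Generic Identifiability of Wide Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{sum-product network} (SPN) can be decompiled into a Bayesian network with one latent variable per sum-region.
This latent structure is read off the circuit, and it is not clear that it says anything about the distribution.
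We show that it does, for a class of SPNs that may share subcircuits and need not be structured.
Consider densely connected SPNs with $K$ nodes per region, where each region has at most $\Delta$ partitions and is a part of at most $\Delta$ partitions, and where the regions directly below the root have no other parent.
If $K>\Delta(\Delta+1)^2$ and the leaves are linearly independent, then, for almost all weights, the distribution determines the region graph up to the position of its root, and the weights up to a change of basis in each region.
Uniqueness holds among SPNs of the same kind and width that are themselves generic or whose model has no larger dimension.
For fixed $\Delta$, the required width does not grow with the number of variables.
When a class variable fixes the root, the decompiled graph is thus an invariant of the distribution.
We also determine the exact dimension of these models.
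\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{sum-product network} (SPN) \citep{poon2011} can be viewed in two ways.
It is a circuit that evaluates marginals, and it is a hierarchical model in which sum nodes stand for latent variables \citep{zhao2015,peharz2017}.
The second view underlies \emph{decompilation}.
The algorithm SPN2BN of \citet{butz2019} groups the sum nodes into sum-regions, assigns one latent variable to each group, and returns a \emph{Bayesian network} (BN) over the latent and observed variables.
\citet{zhang2025} give a related conversion for structured circuits.

These methods take the circuit as given.
Data, however, constrain only the distribution.
If two unrelated circuits had the same distribution, then the decompiled BN would merely record a choice of architecture.
Butz et al.\ observe that a learned SPN has many latent readings, and they select one by assuming that a particular compiler produced the circuit.
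This leaves a basic question open: does the distribution of an SPN determine its latent structure?

In this paper, we answer the question for sufficiently wide SPNs with dense layers on a region graph, the form used by \citet{poon2011} and \citet{peharz2020}.
Each region has $K$ nodes, has at most $\Delta$ partitions, and is a part of at most $\Delta$ partitions.
We assume that $K>\Delta(\Delta+1)^2$, that the leaves of each variable are linearly independent, and that the regions directly below the root have no other parent.
Nothing else is assumed about the shape of the graph.
Theorem~\ref{th:main} shows that, for almost all weights, only two ambiguities remain: one may move the root, and one may change the basis of the $K$ nodes of a region.
The competing SPN must satisfy the same conditions on its graph, and it must either have generic weights or come from a model of no larger dimension.
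Theorem~\ref{th:dim} gives that dimension exactly.

Earlier results mostly concern one tree, or trees with separate parameters.
A latent tree model is identifiable \citep{chang1996}, and a tensor network of full rank on one tree is unique up to changes of basis \citep{uschmajew2013}.
Kruskal's theorem gives identifiability for many models with three conditionally independent blocks of variables \citep{allman2009}.
\citet{rhodes2012} and \citet{kagy2025} apply it to mixtures of trees with a common deep substructure, while \citet{mossel2012} treat a fixed number of sufficiently different trees.
These mixture results allow small state spaces and are not implied by ours.
\citet{gupta2011} reconstruct multilinear formulas of random shape, in which no subcircuit is shared.
The closest work is that of \citet{hsu2012} on grammars with latent parse trees.
They test local identifiability numerically, show that probabilistic context-free grammars are not identifiable because of a change of basis, and estimate some restricted grammars.
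We know of no earlier theorem that identifies an unknown region graph with shared regions, or that shows changes of basis to be the only ambiguity in its weights.

Sharing is the main difficulty.
An SPN can mix exponentially many trees that reuse one another's parameters, and two of these trees may differ in only a few nodes.
A region then need not induce any conditional independence or low-rank split of the distribution.
We therefore look for the regions in the \emph{tangent space} of the model.
Each partition contributes a tensor product of three subspaces to this space, and we show that these products can be recovered one after another.
The necessary facts are checked in a limit where every node computes a single monomial.
Deducing uniqueness from tangent spaces is an idea from the study of secant varieties \citep{chiantini2002,chiantini2012}, as is the use of monomial limits to bound dimensions \citep{draisma2008}.
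What is new here is a monomial limit that exists for every region graph in our class, and the reconstruction built on it.

For example, consider an image of $n$ pixels in which every dyadic square may be halved either horizontally or vertically.
This \emph{quad graph} \citep{loconte2025} mixes $2^{(n-1)/3}$ trees.
It has $\Delta=2$, so our results apply as soon as $K\ge19$, however large the image.

\section{Sum-Product Networks}
\label{sec:back}

We first fix the class of SPNs to be studied.
Let $\X=\{X_1,\dots,X_n\}$ be a set of $n\ge3$ random variables.
They may be discrete or continuous, and each may itself be a block of simpler variables.

\begin{definition}
\citep{dennis2012}
A \emph{region graph} $\G$ is a family of nonempty subsets of $\X$, called \emph{regions}, that contains the \emph{root} $\X$ and all singletons.
Each non-singleton region $R$ has one or more \emph{partitions}.
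A partition is a pair $\{A,B\}$ of disjoint regions, its \emph{parts}, with $A\cup B=R$.
Every region other than the root is a part of some partition.
\end{definition}

\begin{definition}
\citep{poon2011,peharz2020}
An \emph{SPN of width $K$} on $\G$ has $K$ leaf distributions for each singleton, one sum node for the root, and $K$ sum nodes for every other region.
A partition $\{A,B\}$ has $K^2$ product nodes, one for each choice of a node of $A$ and a node of $B$.
The children of a sum node of $R$ are all product nodes of all partitions of $R$.
The weights of a sum node are non-negative and sum to one.
\end{definition}

Such an SPN is complete and decomposable, and its root computes a distribution over $\X$.
Its sum-regions, in the sense of \citet{butz2019}, are its non-singleton regions.
We say that it has \emph{independent leaves} if, for each variable, the $K$ leaves are linearly independent.
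Distinct Gaussians have this property.
A discrete variable needs at least $K$ states.

\begin{definition}
\label{def:adm}
The \emph{degree} of $\G$ is the least $\Delta$ such that each region has at most $\Delta$ partitions and is a part of at most $\Delta$ partitions.
A \emph{top region} is a part of a partition of the root.
We call $\G$ \emph{admissible} for width $K$ if (i) $K>\Delta(\Delta+1)^2$, and (ii) each top region is a part of only one partition.
\end{definition}

\begin{example}
In the quad graph, a dyadic square of more than one pixel has two partitions into halves, and a half has one partition into squares.
A square is a part of at most two partitions, and a half is a part of one.
The graph is thus admissible for $K\ge19$.
\end{example}

\begin{example}
\label{ex:class}
Take any region graph, with root $R$, and add a \emph{class variable} $Y$.
Give the new root $R\cup\{Y\}$ the single partition $\{\{Y\},R\}$.
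The degree is unchanged, and condition (ii) now holds.
This covers, for instance, the graph of all intervals of a sequence and the graph of all rectangles of an image.
\end{example}

Replace the leaves of $X_i$ by indeterminates $\lambda_{i,0},\dots,\lambda_{i,K-1}$.
The root then computes the \emph{network polynomial} $P$ \citep{darwiche2003}.
A \emph{word} over $C\subseteq\X$ is a monomial with exactly one indeterminate, or \emph{letter}, for each variable in $C$.
Let $V_C$ be the complex span of these words.
For subspaces $U\subseteq V_C$ and $U'\subseteq V_{C'}$ with $C$ and $C'$ disjoint, $UU'\cong U\otimes U'$ denotes the span of all products.
Similarly, $LL'$ denotes the set of all products from two sets of words $L$ and $L'$.

We will use the fact that positive, unnormalized weights can be normalized while changing $P$ only by a positive factor \citep{peharz2015}.

\section{SPN Identification}
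\label{sec:id}

In this section, we describe an SPN without reference to its root, define the remaining ambiguity, and give a reconstruction procedure.
From now on, $\G$ is admissible for width $K$ and has degree $\Delta$.

We begin by removing the weights of the root.
For each partition $\{A,B\}$ of the root, fix a non-singleton part $B$.
The partition contributes $\sum_{j,k}w_{jk}A_jB_k$, where $A_j$ and $B_k$ are the nodes of the two regions.
Replace $B_j$ by $\sum_kw_{jk}B_k$, by combining the weights of $B$ accordingly.
The contribution becomes $\sum_jA_jB_j$.
Nothing else is affected, since $B$ has no other parent.
The remaining weights form one $K\times K\times K$ array for each partition of a non-root region.

\begin{definition}
Each non-root, non-singleton region $R$ has a \emph{side} $\mathit{out}(R)$, with scope $\X\setminus R$.
Each non-root, non-top region $A$ has a side $\mathit{in}(A)$, with scope $A$.
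A partition $\{A,B\}$ of a non-root region $R$ gives the \emph{junction} $\{\mathit{out}(R),\mathit{in}(A),\mathit{in}(B)\}$.
A side is \emph{terminal} if its scope is a singleton.
Every other side $a$ has an \emph{opposite} $\bar a$.
For a non-top region $R$, the sides $\mathit{in}(R)$ and $\mathit{out}(R)$ are opposite.
For a partition $\{A,B\}$ of the root into non-singletons, $\mathit{out}(A)$ and $\mathit{out}(B)$ are opposite.
\end{definition}

We write $\scope(a)$ for the scope of $a$.
The following properties are immediate.
Each variable has exactly one terminal side.
The scopes of two opposite sides partition $\X$, as do the three scopes of a junction.
Each side lies in at least one and at most $\Delta$ junctions.
Finally, \emph{two distinct sides lie in at most one common junction}, because any two of $R$, $A$ and $B$ determine the third.

\begin{example}
Abbreviate $\{X_1,X_2\}$ by $12$, and so on.
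Let the root have the partitions $\{12,34\}$ and $\{13,24\}$.
There are four terminal sides, four junctions, and two pairs of opposite sides.
The terminal side of $X_1$ lies in two junctions, with scopes $1,2,34$ and $1,3,24$.
\end{example}

Let $W_\pi$ be the weight array of junction $\pi$.
It has one index for each side of $\pi$, and we list the indices in the order in which we list the sides.
We allow $\theta=(W_\pi)_\pi$ to range over the space $\Theta_\G$ of all complex arrays.

Each side $a$ carries a vector $f_a$ of $K$ polynomials in $V_{\scope(a)}$.
For $\mathit{in}(A)$, these are the nodes of $A$.
For $\mathit{out}(R)$, they are the derivatives of the root with respect to the nodes of $R$.
A terminal side carries the $K$ indeterminates of its variable.
The upward pass and the chain rule \citep{darwiche2003} now take the same form.
For a non-terminal side $a$,
\begin{equation}
f_a[i]=\sum_{\pi=\{\bar a,b,c\}}\ \sum_{j,k}W_\pi[i,j,k]\,f_b[j]\,f_c[k],
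\label{eq:rec}
\end{equation}
where $\pi$ ranges over the junctions containing $\bar a$.
For a junction $\pi=\{a,b,c\}$,
\begin{equation}
\frac{\partial P}{\partial W_\pi[i,j,k]}=f_a[i]\,f_b[j]\,f_c[k].
\label{eq:der}
\end{equation}
Let $P_\pi=\sum_{i,j,k}W_\pi[i,j,k]f_a[i]f_b[j]f_c[k]$, and let $P_a=\sum_{\pi\ni a}P_\pi$.
Since $P$ is linear in the indeterminates of each variable, and by \eqref{eq:rec},
\begin{equation}
P_a=P\ \text{ if $a$ is terminal},\qquad P_a=f_a^{\top}f_{\bar a}=P_{\bar a}\ \text{ otherwise}.
\label{eq:flow}
\end{equation}

\begin{definition}
\label{def:rebase}
An SPN $\SPN'$ is a \emph{rebasing} of $\SPN$ if there are a bijection between their sides that preserves scopes, opposites and junctions, and invertible $K\times K$ matrices $g_a$, one per side, such that:
(i) $g_{\bar a}=g_a^{-\top}$;
(ii) for a terminal side $a$, the matrix $g_a$ maps the vector of leaves of $\SPN$ to that of $\SPN'$; and
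(iii) $W'_\pi=(g_a^{-\top}\otimes g_b^{-\top}\otimes g_c^{-\top})W_\pi$ for each junction $\pi=\{a,b,c\}$.
\end{definition}

The bijection need not respect the labels $\mathit{in}$ and $\mathit{out}$.
This is what we mean by moving the root.
By \eqref{eq:rec}, a rebasing replaces $f_a$ by $g_af_a$, so it preserves every $P_\pi$ and hence the distribution.
If $\G$ has $J$ junctions and $E$ pairs of opposite sides, then the number of parameters that we expect to remain after rebasing is
\[
d(\G)=K^3J-K^2E.
\]

We now turn to reconstruction.
Let $U_a$ be the span of the entries of $f_a$, and define
\[
D_b=\sum_{\pi=\{a,b,c\}}U_aU_c,
\qquad\qquad
T=\sum_{\pi=\{a,b,c\}}U_aU_bU_c.
\]
The first sum is over the junctions containing $b$, and the second is over all junctions.
By \eqref{eq:der}, $T$ is the image of the differential of the map $\theta\mapsto P$.
For $U\subseteq V_C$, let $(T:U)$ be the space of all $h\in V_{\X\setminus C}$ with $Uh\subseteq T$.
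A \emph{block} of a space $D\subseteq V_C$ is a pair $\{U',U''\}$ of $K$-dimensional spaces, whose scopes partition $C$, with $U'U''\subseteq D$.

Call a side a \emph{head} if its scope contains $X_1$.
Each junction, and each pair of opposite sides, has exactly one head.
Algorithm~\ref{alg:rec} visits the heads in order of size, representing each side $a$ by the space $U_a$.
Its role is to prove uniqueness, and we do not claim that it is efficient.

\begin{algorithm}[tb]
\caption{SPN Reconstruction}
\label{alg:rec}
\begin{algorithmic}[1]
\State \textbf{Reconstruct}($P$, $T$)
\State $H=\{V_{\{X_1\}}\}$ and $F[V_{\{X_1\}}]=P$ \Comment{all other entries of $F$ start at $0$}
\For{$k=1,\dots,n-2$}
  \For{each $U\in H$ whose scope has size $k$}
    \State Write $F[U]$ as a sum of terms $Q\in UU'U''$, one per block $\{U',U''\}$ of $(T:U)$ \label{ln:split}
    \For{each block $\{U',U''\}$, with term $Q$}
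      \State Record the junction $\{U,U',U''\}$ together with $Q$
      \State Add $Q$ to $F[U']$ and to $F[U'']$
    \EndFor
  \EndFor
  \For{each recorded $U'$ whose scope omits $X_1$ and has size $n-k-1\ge2$}
    \State Let $U$ be the smallest space with $F[U']\in UU'$ \label{ln:opp}
    \State Record $U$ and $U'$ as opposite, set $F[U]=F[U']$, and add $U$ to $H$
  \EndFor
\EndFor
\State Return the records
\end{algorithmic}
\end{algorithm}

\section{Theoretical Foundation}
\label{sec:th}

We first give conditions under which Algorithm~\ref{alg:rec} is correct.
We then show that almost all weights meet them.
Lastly, we show that, for a generic SPN, the distribution fixes both inputs of the algorithm.

We use three standard facts over $\mathbb{C}$ \citep{harris1992}.
(F1) A set defined from polynomial equations by Boolean operations and quantifiers is constructible. If a constructible subset of $\mathbb{C}^N$ contains a nonempty Euclidean open set, then its complement has dimension less than $N$.
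(F2) The closure of the image of a polynomial map on $\mathbb{C}^N$ is irreducible, and its dimension $d$ is the largest rank of the differential. The points of smaller rank have an image of dimension less than $d$.
(F3) If every nonempty fiber of a polynomial map on a constructible set $Z$ has dimension at least $k$, then the image has dimension at most $\dim Z-k$.

\subsection{On the Tangent Space}

\begin{lemma}
\label{lem:upper}
For every $\theta$, we have $\dim T\le d(\G)$.
If equality holds, then $\dim U_a=K$ for every side $a$.
\end{lemma}

\begin{proof}
Let $u_a=\dim U_a$ and $\delta_a=K-u_a$.
The space $T$ is the sum of the spaces $U_bD_b$ over all heads $b$.
Add them in order of increasing $|\scope(b)|$.
Let $b$ be a non-terminal head.
By \eqref{eq:rec}, $U_{\bar b}\subseteq D_b$ and $U_b\subseteq D_{\bar b}$.
Hence $U_bU_{\bar b}$ lies in both $U_bD_b$ and $U_{\bar b}D_{\bar b}$.
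The latter space has already been added, since the junctions containing $\bar b$ have heads with scope strictly inside $\scope(b)$.
Therefore,
\[
\dim T\le\sum_{\{a,b,c\}}u_au_bu_c-\sum_{\{b,\bar b\}}u_bu_{\bar b}.
\]
We have $K^3-u_au_bu_c\ge K^2(\delta_a+\delta_b+\delta_c)/3$ and $K^2-u_bu_{\bar b}\le K(\delta_b+\delta_{\bar b})$.
As every side lies in a junction, $d(\G)-\dim T\ge(K^2/3-K)\sum_a\delta_a$.
Both claims follow, since $K\ge5$.
\end{proof}

\begin{definition}
We call $\theta$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\dim T=d(\G)$, and distinct sides $a$ have distinct spaces $U_a$.
\item[(R2)] For each side $b$, the sum defining $D_b$ is direct, and $(T:U_b)=D_b$.
\item[(R3)] For each side $b$, every block of $D_b$ is $\{U_a,U_c\}$ for some junction $\{a,b,c\}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:alg}
If $\theta$ is regular, then Algorithm~\ref{alg:rec} records exactly the triples $\{U_a,U_b,U_c\}$ with their polynomials $P_\pi$, for the junctions $\pi=\{a,b,c\}$, and the opposite pairs $\{U_a,U_{\bar a}\}$.
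\end{lemma}

\begin{proof}
All spaces $U_a$ have dimension $K$ by Lemma~\ref{lem:upper}, and they are distinct by (R1).
We show by induction that, at the start of round $k$, the set $H$ consists of the spaces $U_b$ of the heads with $|\scope(b)|\le k$, and that $F[U_b]=P_b$ for these heads.
For $k=1$, this follows from \eqref{eq:flow}.

Let $b$ be a head treated in round $k$.
By (R2) and (R3), the blocks in line~\ref{ln:split} are those of the junctions containing $b$.
The sum of the corresponding spaces $U_aU_bU_c$ is direct, so the terms found are the polynomials $P_\pi$.
Thus, after the first inner loop, exactly the junctions with heads of size at most $k$ have been recorded.

Now let $b$ be a head of size $k+1$.
Every junction containing $\bar b$ has a smaller head, so $F[U_{\bar b}]=P_{\bar b}=f_b^{\top}f_{\bar b}$.
The entries of $f_{\bar b}$ are linearly independent.
Hence line~\ref{ln:opp} yields $U_b$, and $F[U_b]=P_b$.
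This completes the induction.
No head has size greater than $n-2$, so all junctions and all opposite pairs are found.
\end{proof}

\subsection{A Monomial Limit}

To show that regular weights exist, we let each $U_a$ approach the span of $K$ words.
These words are designed so that each subword names the junction at which it is used.

Let $q=\Delta+1$ and $m=\lceil K/q\rceil$.
From $K>\Delta q^2$, we get $m\ge q$ and $\Delta m<K\le qm$.
Write an index $z\in\{0,\dots,K-1\}$ as $z=tm+r$ with $0\le r<m$, and identify it with the pair $(t,r)$.
We call $t$ the \emph{tag} of $z$.
Each of the tags $0,\dots,\Delta-1$ occurs with every $r$.
The only other tag is $\Delta$, and it occurs at least once.

Number the junctions, and give the $j$-th junction the cost $\kappa(\pi)=n2^j$.
Set $v(s)=0$ for a terminal side $s$.
Otherwise, set
\[
v(s)=\min_{\pi=\{\bar s,a,b\}}\ \kappa(\pi)+v(a)+v(b).
\]
Unrolling this recursion writes each candidate as a sum of costs.
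Each junction in the sum has exactly one side whose scope contains $\scope(\bar s)$, namely the opposite of the side being expanded.
So no junction is repeated, and only the first contains $\bar s$.
The candidates are therefore distinct multiples of $n$.
Let $\rho(s)=\{\bar s,a,b\}$ be the minimizing junction, and call $a$ and $b$, in some fixed order, the \emph{children} of $s$.
We write $a\preceq s$ if $a$ equals $s$ or is a descendant of $s$.

For each side $a$, assign distinct tags $\tau(a,\pi)\in\{0,\dots,\Delta-1\}$ to the junctions $\pi$ containing $a$.
If $a$ is non-terminal, do so with $\tau(a,\rho(\bar a))=0$.
Define a word $\alpha_s(z)$ over $\scope(s)$ for each index $z$.
For the terminal side of $X_i$, let $\alpha_s(z)=\lambda_{i,z}$.
If $s$ has children $a$ and $b$, with $\pi=\rho(s)$, and if $z=(t,r)$, let
\begin{equation}
\alpha_s(z)=\alpha_a(z_a)\,\alpha_b(z_b),\qquad
z_a=(\tau(a,\pi),\,r),\qquad
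z_b=(\tau(b,\pi),\,(r+t)\bmod m).
\label{eq:code}
\end{equation}
Let $L_s$ be the set of these words.
Since $m\ge q$, the pair $(z_a,z_b)$ determines $z$.
By induction, $\alpha_s$ is injective, so $|L_s|=K$.
Also by induction, for a fixed tag $t$, any one letter of $\alpha_s(t,r)$ determines $r$.
Hence
\begin{equation}
\text{at most $q$ words of $L_s$ contain a given letter.}
\label{eq:thin}
\end{equation}

One array $W_\pi$ enters the recursion \eqref{eq:rec} for up to three sides.
The next lemma shows that the words can nevertheless be realized for all sides at once.

\begin{lemma}
\label{lem:limit}
There are arrays $\theta(\varepsilon)$ such that, as $\varepsilon\to0$, every $U_s$ eventually has dimension $K$ and tends to $\spn L_s$.
\end{lemma}

\begin{proof}
Take each non-terminal side $s$, with $\pi=\rho(s)=\{\bar s,a,b\}$, and each index $z=(t,r)$.
Set $W_\pi[z,z_a,z_b]$ to $\varepsilon^{\kappa(\pi)}$ if $t=0$, and to $\varepsilon^{\kappa(\pi)+1}$ otherwise.
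All remaining entries are zero.
These assignments are consistent.
Indeed, $\tau(\bar s,\pi)=0$, so an entry with $t=0$ has index $(\tau(c,\pi),r)$ at each side $c$ of $\pi$, and it receives the same value from every $s$ with $\rho(s)=\pi$.
An entry with $t\ne0$ has a tag other than $\tau(c,\pi)$ only at $c=\bar s$, so it is set only once.

Let $e(s,t)=0$ for terminal $s$.
Otherwise, let
\[
e(s,t)=\kappa(\pi)+e(a,\tau(a,\pi))+e(b,\tau(b,\pi))+[t\ne0].
\]
By induction, $v(s)\le e(s,t)\le v(s)+|\scope(s)|-1$.
We claim that
\[
f_s[z]=\varepsilon^{e(s,t)}\big(\alpha_s(z)+O(\varepsilon)\big),
\]
which implies the lemma.
The claim is clear for terminal sides.
For other sides, use \eqref{eq:rec} and induction on $|\scope(s)|$.
The entry $W_\pi[z,z_a,z_b]$ gives the stated term.
A junction other than $\pi$ contributes only powers of $\varepsilon$ of at least $v(s)+n>e(s,t)$.
Any other nonzero entry of $W_\pi$ with index $z$ at $\bar s$ was set for $\bar a$ or $\bar b$, say for $\bar a$, with a tag $t'\ne0$.
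In that case $\rho(\bar a)=\pi$, so $\tau(a,\pi)=0$, and $t=\tau(\bar s,\pi)=0$.
The power contributed is $\kappa(\pi)+1+e(a,t')+e(b,\tau(b,\pi))=e(s,0)+2$.
\end{proof}

We say that a side $s$ \emph{occurs} in a word $w$ if some word of $L_s$ divides $w$.
It then has a unique index in $w$.
If $s$ occurs, then each child $a$ of $s$ occurs with tag $\tau(a,\rho(s))$.
Consequently,
\begin{equation}
\text{if $s$ and $s'$ occur in $w$ and have a common child, then $\rho(s)=\rho(s')$.}
\label{eq:pointer}
\end{equation}

\begin{lemma}
\label{lem:parse}
(i) Let $a$ and $b$ occur in the same word. If their scopes intersect and do not cover $\X$, then $a\preceq b$ or $b\preceq a$. In particular, equal scopes imply $a=b$.

(ii) Let $\pi=\{a,b,c\}$ be a junction, and let $s$ occur in a word $w\in L_aL_bL_c$. Let $\mathcal{A}$ consist of $a$, $b$, $c$ and their descendants. Then $s\in\mathcal{A}$, or $s$ is non-terminal and $\bar s\in\mathcal{A}$.
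\end{lemma}

\begin{proof}
(i) Start at the terminal side of a common variable, and follow the two chains of ancestors that lead to $a$ and to $b$.
Suppose that they first separate after a side $h$, continuing to $s\ne s'$.
By \eqref{eq:pointer}, $\rho(s)=\rho(s')=\{h,\bar s,\bar s'\}$.
Then $\bar s$ and $\bar s'$ have disjoint scopes, so the scopes of $s$ and $s'$ cover $\X$.
This is excluded.
Thus one chain is an initial segment of the other.

(ii) All members of $\mathcal{A}$ occur in $w$, and they include the terminal sides.
We use induction on $|\scope(s)|$.
Let $s$ have children $h$ and $h'$.
If both belong to $\pi$, then $\rho(s)=\pi$, so $\bar s\in\mathcal{A}$.

Otherwise, one of $h$ and $h'$ is a child of a member of $\mathcal{A}$.
This is clear if both lie in $\mathcal{A}$.
If, say, $h'\notin\mathcal{A}$, then $\bar h'\in\mathcal{A}$ by induction.
Since $\scope(h)\subsetneq\scope(\bar h')$, part (i) makes $h$ a proper descendant of $\bar h'$.

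So we may assume that $h$ is a child of some $s'\in\mathcal{A}$.
By \eqref{eq:pointer}, $\rho(s')=\{\bar s,h,h'\}$.
Either $s'=s$, or $s'=\bar h'$ and $\bar s$ is a child of $s'$.
\end{proof}

Let $M_b$ be the union of the sets $L_aL_c$ over the junctions $\{a,b,c\}$ containing $b$.
Let $M$ be the union of the sets $L_aL_bL_c$ over all junctions.
The next lemma is the combinatorial counterpart of regularity.

\begin{lemma}
\label{lem:comb}
The following hold, where $b$ is any side.
\begin{enumerate}
\item[(i)] The sets $L_aL_c$ that form $M_b$ are pairwise disjoint.
\item[(ii)] $|M|\ge d(\G)$.
\item[(iii)] If $y$ is a word with $L_b\{y\}\subseteq M$, then $y\in M_b$.
\item[(iv)] Let $C$ and $C'$ partition $\X\setminus\scope(b)$. Let $S$ and $S'$ be sets of words over $C$ and $C'$, each of size at least $K$, with $SS'\subseteq M_b$. Then $\{S,S'\}=\{L_a,L_c\}$ for a junction $\{a,b,c\}$.
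\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parse}(i), the sides that occur in a word over $\X\setminus\scope(b)$ have pairwise nested or disjoint scopes.
We use this in (i) and (iv).

(i) Two partitions of a set into two parts coincide if their parts are pairwise nested or disjoint.
So a word in both $L_aL_c$ and $L_{a'}L_{c'}$ forces equal scopes, and hence $\{a,c\}=\{a',c'\}$.

(ii) Fix $w\in M$.
Let $J_w$ be the number of junctions $\{a,b,c\}$ with $w\in L_aL_bL_c$.
Let $E_w$ be the number of opposite pairs $\{s,\bar s\}$ with $w\in L_sL_{\bar s}$.
By (i), the $J_w$ junctions have distinct heads.
Suppose that two of these heads, $h$ and $h'$, have no opposite occurring in $w$.
Lemma~\ref{lem:parse}(ii) then gives $h\preceq h'$ and $h'\preceq h$, since both scopes contain $X_1$.
So there is at most one such head, and $J_w\le E_w+1$.
Summing over $w\in M$ gives $K^3J\le K^2E+|M|$.

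(iii) Choose $x=\alpha_b(z)$, where $z$ has tag $\Delta$.
Apply Lemma~\ref{lem:parse}(ii) to the side $b$, the word $xy$, and a junction $\pi$ that contributes $xy$ to $M$.
If $b\in\mathcal{A}$, then $b\in\pi$, because no child has tag $\Delta$.
Then $y\in M_b$.
Otherwise $\bar b$ occurs, so $y\in L_{\bar b}$, and $L_{\bar b}\subseteq M_b$ by \eqref{eq:code}.

(iv) Suppose not.
View $SS'$ as a table with rows $S$ and columns $S'$.
We show that, for each junction $\{a,b,c\}$, the set $L_aL_c$ has at most $q^2$ cells in every row, or at most $q^2$ cells in every column.
It then covers at most a fraction $q^2/K$ of the table.
As there are at most $\Delta$ such junctions and $\Delta q^2<K$, this is a contradiction.

First, let $\{\scope(a),\scope(c)\}\ne\{C,C'\}$.
Then one of the two sets, say $C'$, meets both $\scope(a)$ and $\scope(c)$.
A column thus fixes a letter in each scope.
By \eqref{eq:thin}, it contains at most $q^2$ words of $L_aL_c$.

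Second, let $\scope(a)=C$ and $\scope(c)=C'$.
Since $|L_a|=|L_c|=K$, we have $S\not\subseteq L_a$ or $S'\not\subseteq L_c$.
By symmetry, assume that there is a word $y\in S'\setminus L_c$.
For $x\in S\cap L_a$, choose a junction $\{a',b,c'\}$ with $xy\in L_{a'}L_{c'}$.
The sides $a$, $a'$ and $c'$ all occur in $xy$, so $C$ lies in one of the last two scopes, say $C\subseteq\scope(a')$.
Equality would give $a'=a$, then $c'=c$, and then $y\in L_c$.
So the inclusion is strict, and $y$ fixes a letter in $\scope(a')$.
By \eqref{eq:thin}, each junction accounts for at most $q$ words $x$.
Hence $|S\cap L_a|\le\Delta q\le q^2$, which bounds the number of cells of $L_aL_c$ in every column.
\end{proof}

\begin{lemma}
\label{lem:regular}
The points of $\Theta_\G$ that are not regular form a constructible set of dimension less than $K^3J$.
\end{lemma}

\begin{proof}
Let $\theta^1,\theta^2,\dots$ be any sequence along which every $U_s$ has dimension $K$ and tends to $\spn L_s$.
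We show that $\theta^j$ is regular for all large $j$.
Superscripts indicate dependence on $\theta^j$.
Grassmannians are compact, so we may pass to convergent subsequences of subspaces.

Every limit of $T^j$ contains $\spn M$.
By Lemmas~\ref{lem:upper} and~\ref{lem:comb}(ii), $\dim T^j=d(\G)=|M|$ for large $j$, and $T^j\to\spn M$.
By Lemma~\ref{lem:parse}(i), distinct sides have distinct sets $L_s$.
This gives (R1).

By Lemma~\ref{lem:comb}(i), the sum defining $D_b^j$ is direct for large $j$, and $D_b^j\to\spn M_b$.
By Lemma~\ref{lem:comb}(iii), every limit of $(T^j:U_b^j)$ lies in $\spn M_b$.
Since $(T^j:U_b^j)$ contains $D_b^j$, the two are equal for large $j$.
This gives (R2).

Suppose that (R3) fails for infinitely many $j$.
Along a subsequence, there are a fixed side $b$ and blocks $\{Y^j,Z^j\}$ of $D_b^j$ that come from no junction, have fixed scopes, and converge to some $\{Y,Z\}$.
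Let $S$ and $S'$ be the sets of words that appear in elements of $Y$ and of $Z$.
Then $SS'\subseteq M_b$, and both sets have size at least $K$.
By Lemma~\ref{lem:comb}(iv), $Y=\spn L_a$ and $Z=\spn L_c$ for a junction $\{a,b,c\}$.

It remains to rule out a second block that approaches this one.
For large $j$ and $x\in L_a$, each of $U_a^j$ and $Y^j$ has a unique element that equals $x$ plus a combination of words outside $L_a$.
Call these elements $u_x^j$ and $u_x^j+\eta_x^j$.
For $y\in L_c$, define $u_y^j\in U_c^j$ and $u_y^j+\eta_y^j\in Z^j$ in the same way.
Then $u_x^j\to x$ and $u_y^j\to y$.
The vectors $\eta_x^j$ and $\eta_y^j$ tend to zero, but for each $j$ they are not all zero.
Subtracting two elements of $D_b^j$ gives
\[
\eta_x^j\,u_y^j+u_x^j\,\eta_y^j+\eta_x^j\,\eta_y^j\in D_b^j.
\]
Divide by the largest norm among all the vectors $\eta_x^j$ and $\eta_y^j$, and pass to a limit.
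We obtain vectors $\eta_x$ and $\eta_y$, not all zero, such that
\[
\eta_x\,y+x\,\eta_y\in\spn M_b\qquad\text{for all $x\in L_a$ and $y\in L_c$}.
\]
Say that $\eta_x\ne0$, and let $x'\notin L_a$ be a word appearing in it.
The word $x'y$ does not appear in $x\eta_y$, so $x'y\in M_b$ for every $y\in L_c$.
Thus $(L_a\cup\{x'\})L_c\subseteq M_b$, which contradicts Lemma~\ref{lem:comb}(iv).
This gives (R3).

Since the sequence was arbitrary, $\theta$ is regular whenever all $U_s$ have dimension $K$ and are close enough to $\spn L_s$.
This is an open condition, and Lemma~\ref{lem:limit} shows that it can be met.
The lemma follows from (F1).
\end{proof}

\subsection{Identification and Decompilation}

Let $\Var_\G$ be the Zariski closure of the set of polynomials $P$ obtained from $\Theta_\G$.
Our first result justifies calling $d(\G)$ the dimension of the model.

\begin{theorem}
\label{th:dim}
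Let $\G$ be admissible for width $K$.
Then $\Var_\G$ is irreducible of dimension $d(\G)$.
For fixed independent leaves, the distributions of the SPNs of width $K$ on $\G$ form a set of dimension $d(\G)-1$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:regular}, the largest rank of the differential of $\theta\mapsto P$ is $d(\G)$.
The first claim follows from (F2).

Positive, unnormalized SPN weights are Zariski dense among complex weights, which map onto $\Theta_\G$.
Their polynomials thus form a set of real dimension $d(\G)$.
These are exactly the positive multiples of the polynomials with positive, normalized weights, whose coefficients sum to one.
So the latter form a set of dimension $d(\G)-1$, and allowing zero weights only takes its closure.
With independent leaves, the map from polynomials to distributions is linear and injective.
\end{proof}

We can now prove the main result.

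\begin{theorem}
\label{th:main}
Fix $\X$ and $K$.
Every admissible region graph has a set of \emph{generic} weights, which does not depend on the leaves and whose complement has measure zero, such that the following holds.

Let $\SPN$ and $\SPN'$ be SPNs of width $K$ on admissible region graphs $\G$ and $\G'$.
Let $\SPN$ have generic weights and independent leaves.
Suppose that $\SPN'$ has generic weights or that $d(\G')\le d(\G)$.
Then $\SPN$ and $\SPN'$ have the same distribution if and only if $\SPN'$ is a rebasing of $\SPN$.
\end{theorem}

\begin{proof}
We have seen that a rebasing preserves the distribution.
We prove the converse in four steps.

\emph{Step 1: few polynomials come from irregular points.}
Let $\mathcal{I}_\G$ be the Zariski closure of the set of polynomials of the points $\theta$ that are not regular.
We claim that $\dim\mathcal{I}_\G<d(\G)$.
The points with $\dim T<d(\G)$ are covered by (F2).
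At every other point, each $f_a$ has linearly independent entries, by Lemma~\ref{lem:upper}.
Consider the complex changes of basis in Definition~\ref{def:rebase} with $g_a=I$ at all terminal sides.
They form a group of dimension $K^2E$ that preserves $P$, $T$ and regularity.
The group acts freely on these points, since it sends $f_a$ to $g_af_a$.
Hence, on the irregular points with $\dim T=d(\G)$, every nonempty fiber of $\theta\mapsto P$ has dimension at least $K^2E$.
The claim follows from Lemma~\ref{lem:regular} and (F3).

\emph{Step 2: generic weights.}
Call $P$ \emph{concise} if, for each $i$, its derivatives with respect to $\lambda_{i,0},\dots,\lambda_{i,K-1}$ are linearly independent.
Let $\mathcal{Z}_\G\subseteq\Var_\G$ be the union of
\begin{enumerate}
\item[(a)] the singular points of $\Var_\G$;
\item[(b)] the sets $\Var_\G\cap\Var_{\mathcal{H}}$, for admissible $\mathcal{H}$ with $\Var_\G\not\subseteq\Var_{\mathcal{H}}$;
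\item[(c)] the sets $\mathcal{I}_{\mathcal{H}}$, for admissible $\mathcal{H}$ with $\Var_{\mathcal{H}}=\Var_\G$; and
\item[(d)] the polynomials in $\Var_\G$ that are not concise.
\end{enumerate}
Each of these is a proper closed subset of $\Var_\G$.
For (c), this is Step 1.
For (d), start from a regular $\theta$, and let $b$ be the terminal side of $X_i$.
The arrays of the junctions containing $b$ do not affect $D_b$.
By changing them, we can make the $K$ derivatives any elements of $D_b$, and $\dim D_b\ge K^2$.
So the failure of conciseness at $X_i$ defines a proper closed subset.
There are finitely many region graphs over $\X$, and $\Var_\G$ is irreducible.
Hence $\mathcal{Z}_\G$ is a proper closed subset too.
We call weights \emph{generic} if $P\notin\mathcal{Z}_\G$.

An invertible linear substitution of the indeterminates of one variable can be absorbed into the arrays at its terminal side.
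It transforms $P$, $T$ and all $U_a$ alike, so it preserves regularity.
Therefore, $\Var_\G$ and $\mathcal{Z}_\G$ are invariant under such substitutions.
In particular, they are cones.
Choose a homogeneous polynomial $\phi$ that vanishes on $\mathcal{Z}_\G$ but not on $\Var_\G$.
Then $\phi(P)$ is a nonzero polynomial in the unnormalized SPN weights, so it is nonzero at some positive weights.
It remains nonzero when these are normalized.
Thus $\phi(P)$ does not vanish identically on the normalized weights, and almost all of them are generic.

\emph{Step 3: equal distributions give equal inputs.}
Let $\SPN$ and $\SPN'$ have the same distribution, and let $\theta$ be the arrays of $\SPN$.
View the distribution as a tensor with one factor per variable.
Since $P$ is concise and the leaves of $\SPN$ are independent, the smallest possible $i$-th factor space is the $K$-dimensional span of the leaves of $X_i$ in $\SPN$.
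The $K$ leaves of $X_i$ in $\SPN'$ must therefore be another basis of this space.
Rewrite $\SPN'$ in terms of the leaves of $\SPN$.
This gives real arrays $\theta'\in\Theta_{\G'}$ with the same polynomial $P$.

By (b), $\Var_\G\subseteq\Var_{\G'}$.
If $d(\G')\le d(\G)$, then the two varieties are equal by Theorem~\ref{th:dim}.
If $\SPN'$ has generic weights, then $P\notin\mathcal{Z}_{\G'}$ by invariance, and (b) gives the reverse inclusion.
In both cases, $\Var_\G=\Var_{\G'}$.
By (c), both $\theta$ and $\theta'$ are regular.
Their spaces $T$ and $T'$ have dimension $\dim\Var_\G$ and lie in the tangent space of $\Var_\G$ at $P$.
By (a), that tangent space has the same dimension.
Hence $T=T'$.

\emph{Step 4: equal inputs give a rebasing.}
Algorithm~\ref{alg:rec} returns the same records for $\theta$ and $\theta'$.
By Lemma~\ref{lem:alg} and (R1), there is a bijection between the sides that preserves scopes, opposites, junctions, the spaces $U_a$, and the polynomials $P_\pi$.
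The entries of $f_a$ and those of $f'_a$ are real bases of the same space.
So $f'_a=g_af_a$ for a real invertible matrix $g_a$.
By \eqref{eq:flow}, $f_a^{\top}f_{\bar a}=f_a^{\top}g_a^{\top}g_{\bar a}f_{\bar a}$, which gives $g_{\bar a}=g_a^{-\top}$.
The products $f_a[i]f_b[j]f_c[k]$ at a junction are linearly independent, so equality of the polynomials $P_\pi$ gives condition (iii) of Definition~\ref{def:rebase}.
Undoing the rewriting of the leaves supplies the matrices at the terminal sides.
\end{proof}

The theorem applies in particular when $\G'=\G$, with no condition on the weights or leaves of $\SPN'$.
For larger graphs $\G'$, some condition is needed, since one can add partitions of weight zero.
Once the root is fixed, we obtain the answer to our opening question.

\begin{corollary}
\label{cor:dec}
Let $\SPN$ and $\SPN'$ satisfy the hypotheses of Theorem~\ref{th:main} and have the same distribution.
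Suppose that both roots have the single partition $\{\{Y\},\X\setminus\{Y\}\}$ for the same variable $Y$, as in Example~\ref{ex:class}.
Then $\G=\G'$, and SPN2BN returns the same graph for $\SPN$ and $\SPN'$.
Moreover, both SPNs define the same joint distribution of $\X$ and the tree of partitions selected by their sum nodes.
\end{corollary}

\begin{proof}
In both graphs, the sides $\mathit{out}(R)$ are exactly the sides whose scope contains $Y$.
The three scopes of a junction thus determine its region and its partition.
A rebasing preserves these scopes, so $\G=\G'$.
The graph returned by SPN2BN depends only on the nodes, edges and scopes of its input.
Finally, the joint distribution at a given tree is obtained by contracting the arrays of its junctions with the leaves.
The matrices $g_a$ cancel in this contraction.
\end{proof}

We close with three examples.
The first shows that the ambiguity left by Theorem~\ref{th:main} is real.
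The other two show that neither condition of Definition~\ref{def:adm} can simply be dropped.

\begin{example}
Let all weights be positive and generic, and let $R$ be a non-root, non-singleton region.
Let $g\ne I$ be close to $I$, with rows that sum to one.
Replace the vector of nodes of $R$ by its image under $g$, and compensate with $g^{-1}$ in every partition of which $R$ is a part.
The weights remain positive and normalized, and the distribution is unchanged.
Yet the nodes of $R$ now compute different distributions.
Thus, the individual latent states are not identifiable.
\end{example}

\begin{example}
Let $n=4$, and let the root have all three partitions into pairs.
Then $J=6$ and $E=3$.
For $K=5$, at least $d(\G)=675$ parameters remain after rebasing, while $P$ has only $5^4=625$ coefficients.
So some lower bound on the width is necessary.
\end{example}

\begin{example}
Let $R=\{X_2,\dots,X_{n-1}\}$.
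Give the root the partitions $\{\{X_1\},R\cup\{X_n\}\}$ and $\{\{X_1\}\cup R,\{X_n\}\}$, and let each of the two large parts split into $R$ and a singleton.
Here condition (ii) fails.
Both root partitions produce the same products of a leaf of $X_1$, a node of $R$, and a leaf of $X_n$.
For any width, either partition can be deleted without changing the set of distributions.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a generic SPN with dense layers and independent leaves, on an admissible region graph, is determined by its distribution up to a rebasing.
This holds among admissible SPNs of the same width that are generic or whose model has no larger dimension.
Within this class, and once a class variable fixes the root, the sum-regions and the decompiled graph belong to the distribution, whereas the individual latent states do not.
The argument is exact, and it provides neither an efficient algorithm nor a sample bound.
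We do not know whether the cubic dependence of the width on the degree is needed, or whether one constant width suffices for all degrees.

\end{document}
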